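\documentclass{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Single-Sample Losses for Reinforcement Learning:\\ The Price of Doing Without Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A full gradient scheme with one replayed transition learns Q-values by minimizing a loss that has one parameter per Q-value. We ask whether some other loss, possibly with auxiliary parameters, can do without the second transition. We show that under any of four standard regularity conditions it needs more than half as many parameters as the transition and reward model, and on a finite horizon at least as many as the model. For a system of $d$ linear moment equations, the least possible number is exactly $d(d+1)/2$. The method also shows that the $n$th central moment has elicitation complexity $n$, and that the mean absolute deviation and the semivariance have infinite elicitation complexity.

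\medskip\noindent
{\bf AMS subject classification:} Primary 68T05, Secondary 90C40, 62C05, 52A41
\end{abstract}

\section{Introduction}

Much of the success of supervised learning rests on one recipe: write the object of interest as the minimizer of the expected loss on a single observation, and run stochastic gradient descent. Reinforcement learning has long sought the same recipe for value functions, see \cite[Chapter 11]{SB}. Barnard \cite{Barnard} observed that the temporal difference update is not a gradient. Baird \cite{Baird} proposed descending the squared Bellman error, and noted that this requires two independent transitions from the same state-action pair. This is the `double sampling' problem, of which \cite{JX} gives a recent account.

Several ways around it are known. One may replace minimization by a saddle point problem \cite{Antos,Dai}, or use a loss defined on pairs of transitions \cite{Feng}. Avrachenkov, Borkar, Dolhare and Patil \cite{ABDP} keep the full gradient of the Bellman error and obtain the second factor in it by replaying stored transitions from the current state-action pair. One may also fit the entire model, which is an ordinary minimization but has quadratically many parameters. To the best of our knowledge, it has remained open whether a better choice of loss, with a moderate number of auxiliary parameters, would make these devices unnecessary. The known impossibility results concern aliased states \cite{SB} or the sample size in very large state spaces \cite{Duan,Foster}, and do not exclude such a loss.

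In statistics, the least number of parameters of a loss from whose minimizer a quantity can be read off is called its \emph{elicitation complexity} \cite{LPS,FK21}. A quantity that solves a system of moment equations, one for each coordinate, is called \emph{identifiable}. For continuous scalar quantities, being identifiable is essentially the same as minimizing a loss \cite{Steinwart}. For vectors there is a further obstruction, the symmetry of second derivatives \cite{FZ}, and Frongillo and Kash \cite{FK15} gave an identifiable pair that does not itself minimize a loss. This does not say how many auxiliary parameters are needed. The general lower bounds that we know of \cite{FK21,RA,FFW} measure the codimension of affine pieces of the level sets. For an identifiable quantity, such as the Q-values, this codimension is only the number of unknowns.

In this work we prove lower bounds that go beyond this codimension, and compare them with what replay achieves. With $s$ states and $a$ actions, the numbers of parameters are as follows.

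\begin{center}
\begin{tabular}{lcc}
\hline
Quantity & Enough with replay & Least with one sample\\
\hline
Solution of $d$ linear moment equations & $d$ & $d(d+1)/2$\\
Discounted Q-values of a deterministic policy & $sa$ & $s^2a-\binom s2$\\
Discounted optimal Q-values & $sa$ & between $s^2a-\binom s2$ and $s^2a$\\
Optimal Q-values, horizon $T$ & $Tsa$ & $(T-1)s^2a+sa$\\
$n$th central moment, $n\ge2$ & $2$ & $n$\\
Mean absolute deviation, semivariance & $2$ & $\infty$\\
\hline
\end{tabular}
\end{center}

\noindent
The middle column is the construction of \cite{Baird,ABDP}. Our contribution is the last column. Its lower bounds need no differentiability of the loss and place no restriction on how the answer is read off. The last row shows that the gap between identification and elicitation can be infinite.

\section{Learning by loss minimization}

\subsection{Single-sample losses}

Let $Y$ be an observation whose law $p$ lies in a class $\PP$, and let $\Gamma:\PP\to\R^d$ be the quantity sought. A \emph{single-sample loss for $\Gamma$ with $k$ parameters} consists of a subset $\Theta$ of a $k$-dimensional submanifold of a Euclidean space, a real function $\ell(\theta,y)$ that is integrable under each $p\in\PP$, and an arbitrary map $\psi:\Theta\to\R^d$. We require that for every $p\in\PP$ the risk
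$$L(\theta,p):=E_p[\ell(\theta,Y)]$$
attains its minimum over $\Theta$, and that $\psi(\theta)=\Gamma(p)$ at every minimizer.

\subsection{Q-values}

Consider a controlled Markov chain with $s$ states, $a$ actions and discount factor $\gamma\in(0,1)$. An observation is a transition $Y=(X,U,R,X')$, with reward $R\in[0,1]$. The class $\PP$ consists of all laws under which every pair $(x,u)$ has probability $\mu(x,u)>0$. Such a law determines, for each action $u$, a transition matrix $P_u$ and a vector $r_u$ of mean rewards. The optimal Q-values solve
\begin{equation}\label{DP}
Q(\cdot,u)=r_u+\gamma P_uV,\qquad V(x)=\max_uQ(x,u).
\end{equation}
For the Q-values of a given deterministic policy $\pi$, take $V(x)=Q(x,\pi(x))$ instead.

On a finite horizon $T$, the observation also contains a stage $h\le T$, every $(h,x,u)$ has positive probability, and
\begin{equation}\label{DPT}
Q^h(\cdot,u)=r^h_u+P^h_uV^{h+1},\qquad V^h(x)=\max_uQ^h(x,u),\qquad V^{T+1}=0 .
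\end{equation}
A least squares fit of the mean rewards and transition probabilities is a single-sample loss for the Q-values. It has $s^2a$ parameters for (\ref{DP}) and $(T-1)s^2a+sa$ for (\ref{DPT}). We call it the \emph{model-based loss}.

\subsection{Experience replay}\label{replay}

Let $\Delta(Q,Y):=R+\gamma\max_vQ(X',v)-Q(X,U)$. Following the idea of \cite{ABDP}, store one transition for each state-action pair, and combine a new transition $Y$ with the stored transition $\tilde Y$ from the same pair. Given that pair, the two are independent. Hence the product $\Delta(Q,Y)\Delta(Q,\tilde Y)$ has mean
$$\sum_{x,u}\mu(x,u)\,E[\Delta(Q,Y)\mid X=x,U=u]^2 ,$$
whose unique minimizer is the solution of (\ref{DP}). This loss has $sa$ parameters. The same construction works for (\ref{DPT}).

More generally, suppose that $\Gamma(p)$ is the unique root of $E_p[F(\theta,Y)]=0$. For an independent stored observation $\tilde Y$, the product $F(\theta,Y)\cdot F(\theta,\tilde Y)$ has mean $\|E_pF(\theta,Y)\|^2$, so no auxiliary parameter is needed. Losses on several observations are studied in general in \cite{CM}.

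\section{The issues with a single sample}\label{issues}

With replay the risk is nonlinear in the law. With one sample it is affine, and we now express the consequences geometrically.

A \emph{slice} is a nonempty convex set $\Omega\subset\PP$ that is open in its affine hull, the latter being finite dimensional. Given a single-sample loss, put
\begin{equation}\label{G}
G(p):=-\min_\theta L(\theta,p),\qquad p\in\Omega .
\end{equation}
This is a finite convex function. For any convex $G$ on $\Omega$, we use the following terms.
\begin{itemize}
\item A segment is \emph{flat} if $G$ is affine on it.
\item $G$ \emph{resolves} $\Gamma$ if $\Gamma$ is constant on every flat segment.
\item A point is \emph{exposed} if it is the unique minimizer of $G-l$ for some affine $l$. By convexity this is a local property. An exposed point is not the midpoint of a nondegenerate flat segment.
\end{itemize}

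The function (\ref{G}) resolves $\Gamma$. To see this, let $\theta$ be a minimizer at the midpoint of a flat segment. On that segment $G+L(\theta,\cdot)$ is affine and nonnegative, and it vanishes at the midpoint. So $\theta$ is a minimizer along the whole segment, and $\Gamma=\psi(\theta)$ there.

Call a slice \emph{rigid} for $\Gamma$ if every convex function on it that resolves $\Gamma$ has a dense set of exposed points. A loss with few parameters must have many flat segments, so a rigid slice of high dimension will give a lower bound. We shall find such slices by showing that the flat segments of a convex function can neither shear past one another nor twist around one another. The level sets of the Q-values do both.

\section{Lower bounds on the number of parameters}

Some condition on the loss is necessary, since the digits of one real parameter can encode an entire model. We call a loss \emph{regular} if it satisfies \emph{at least one} of the following.

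\medskip\noindent
\textbf{(C1)} (Continuity) On each slice, a minimizer can be chosen continuously in $p$.

\medskip\noindent
\textbf{(C2)} (Identifiability) There is an integrable $\R^k$-valued $F$ such that $\theta$ minimizes $L(\cdot,p)$ if and only if $E_p[F(\theta,Y)]=0$.

\medskip\noindent
\textbf{(C3)} (Convexity) $\Theta=\R^k$ and $\ell(\cdot,y)$ is convex for each $y$.

\medskip\noindent
\textbf{(C4)} (Tameness) $\Theta$ and the functions $L(\cdot,p)$ are definable in a common o-minimal expansion of the real field, e.g., they are semialgebraic.

\medskip\noindent
The model-based loss satisfies all four. The facts (P1)--(P5) used below are collected in the Appendix.

\bigskip\noindent
\textbf{Lemma 1} If $\Gamma$ has a rigid slice of dimension $n$, then every regular single-sample loss for $\Gamma$ has $k\ge n$.

\medskip\noindent
\textbf{Proof:} Suppose $k<n$. If one $\theta$ is a minimizer at both ends of a segment, then it is a minimizer throughout, and the segment is flat for (\ref{G}). We show that every point $p$ of some open subset of the slice is the midpoint of such a nondegenerate segment. This contradicts rigidity.

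Under (C1), the chosen minimizer maps a small sphere around $p$ continuously into one chart, hence into $\R^k$. By the Borsuk--Ulam theorem it takes the same value at two antipodal points.

Under (C2), let $\theta$ be a minimizer at $p$. The affine map $q\mapsto E_q[F(\theta,Y)]$ vanishes on an affine subspace through $p$ of dimension at least $n-k\ge1$.

Under (C3), write $p=\sum_i\alpha_ip_i$ as an interior point of an $n$-simplex in the slice, and let $\theta$ be a minimizer at $p$. By the sum rule there are subgradients $g_i$ of $L(\cdot,p_i)$ at $\theta$ with $\sum_i\alpha_ig_i=0$. Then $\theta$ is a minimizer for all weights that satisfy these $k$ equations.

Under (C4), $L$ is jointly definable on the product of $\Theta$ with such a simplex. By (P5), some choice of minimizer is continuous on an open subset, and the argument for (C1) applies there. \hfill$\Box$

\subsection{Flat segments}\label{flat}

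We prove rigidity by releasing one coordinate at a time. Take affine coordinates on a slice, consisting of an initial block and further coordinates $t_1,\dots,t_m$. Let $G$ resolve $\Gamma$. The $i$th inductive claim is that, whenever $t_{i+1},\dots,t_m$ are frozen, the restriction of $G$ has a dense set of exposed points.

The claim for $i=0$ holds if $\Gamma$ is nonconstant on every nondegenerate segment along which only the initial block varies, because the restriction of $G$ is then strictly convex. Suppose that the claim holds for $i-1$ and fails for $i$. Taking $\Sigma=\{t_i=\mbox{const}\}$, we are in the following situation.

\medskip\noindent
\textbf{(S)} $G$ is convex on an open convex subset of an affine space and has no exposed point there, but its restriction to a hyperplane $\Sigma$ has an exposed point $p$.

\medskip\noindent
It therefore suffices to rule out (S) at each step. The next three lemmas describe what (S) implies.

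\bigskip\noindent
\textbf{Lemma 2} Assume (S). Let $e$ be an affine map into $\R^j$ that maps $\Sigma$ onto $\R^j$ and vanishes on every flat segment containing $p$. After subtracting an affine function from $G$, the following hold.
\begin{enumerate}
\item[(i)] There are a vector $v$ not parallel to $\Sigma$ and a closed ball $\Sigma_0\subset\Sigma$ centred at $p$ with this property. Put $\Sigma_t:=\Sigma_0+tv$ and $Z:=\bigcup_{|t|\le1}\Sigma_t$. Then $Z$ lies in the domain, $G=0$ on the axis $[p-v,p+v]$, and $G>0$ elsewhere on $Z$.
\item[(ii)] Let $\Xi$ be the space of affine functions vanishing on the axis. Let $D$ be the compact convex set $\{w\in\R^j: w\cdot e\le G\mbox{ on }\Sigma_0\}$, and put $D\cdot e:=\{w\cdot e:w\in D\}\subset\Xi$. If $\xi\in\Xi$ is close enough to $D\cdot e$, then every minimizer $q$ of $G-\xi$ on $\Sigma_0$ is the midpoint of a flat segment whose ends $q^\pm$ minimize $G-\xi$ on $\Sigma_{\pm1}$. Moreover, $q^\pm\to p\pm v$ as $\mathrm{dist}(\xi,D\cdot e)\to0$.
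\end{enumerate}

\noindent
\textbf{Proof:} By (P2), extend the affine function exposing $p$ in $\Sigma$ to an affine minorant of $G$ touching at $p$, and subtract it. The convex set $C:=\{G=0\}$ then meets $\Sigma$ only at $p$. By (P1), $p$ is not an extreme point of $C$. So $p\pm v\in C$ for some $v\ne0$, and $v$ is not parallel to $\Sigma$. If $C$ had a point off the line $p+\R v$, joining it to one of $p\pm v$ would give a second point of $C\cap\Sigma$. This proves (i) for any small enough ball.

Let $\tau$ be the affine function equal to $t$ on $\Sigma_t$, and let $w\in D$. By (P2), $p$ minimizes $G-w\cdot e-c\tau$ on $Z$ for some $c$. Since $G$ and $e$ vanish on the axis, $c=0$. If $G(q)=w\cdot e(q)$ for some $q\in Z$, then $[p,q]$ is flat, so $e(q)=0$ and $G(q)=0$. Thus
\begin{equation}\label{strict}
G-w\cdot e>0\quad\mbox{on $Z$ off the axis.}
\end{equation}

As $D$ is compact, it suffices to prove (ii) along a sequence $\xi_n\to w\cdot e$, with minimizers $q_n$ on $\Sigma_0$. By (\ref{strict}), $q_n\to p$. For large $n$, (P2) gives $c_n$ such that $q_n$ minimizes $G-\xi_n-c_n\tau$ on $Z$. Comparing with the points $p\pm v$ gives $|c_n|\le(\xi_n-G)(q_n)\to0$.

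By (\ref{strict}) again, the set of minimizers on $Z$ eventually misses the lateral boundary of $Z$. By (P1), it is then the convex hull of its intersections with $\Sigma_1$ and $\Sigma_{-1}$. Since $\tau(q_n)=0$, the point $q_n$ is the midpoint of two minimizers $q_n^\pm\in\Sigma_{\pm1}$. The segment between them is flat, and (\ref{strict}) gives $q_n^\pm\to p\pm v$. \hfill$\Box$

\bigskip

The next lemma excludes shearing. Its proof uses the partial Legendre transform, the classical device for linearizing the homogeneous Monge--Amp\`ere equation (see, e.g., \cite{RZ}).

\bigskip\noindent
\textbf{Lemma 3} Assume (S). Let $e$ be an affine map into $\R^j$ that maps $\Sigma$ onto $\R^j$ and is constant on every flat segment. Then there are a \emph{fixed} vector $v'$ not parallel to $\Sigma$ and a nonempty open set of $\eta\in\R^j$ such that, for each of these $\eta$, some segment $[q-v',q+v']$ with $e(q)=\eta$ is flat.

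\medskip\noindent
\textbf{Proof:} Normalize $e(p)=0$ and apply Lemma 2. Write points as $p+x+tv$ with $x$ parallel to $\Sigma$. This identifies $\Xi$ with the dual of the space of $x$. Put
$$\Phi_t(\xi):=\max_{\Sigma_t}(\xi-G),\qquad f:=\tfrac12(\Phi_1-\Phi_{-1}).$$
By (P3), $\partial\Phi_t(\xi)$ is the set of $x$-coordinates of the maximizers. Let $\mathcal O$ be a convex open neighbourhood of $D\cdot e$ on which Lemma 2(ii) applies. It contains $0$. On $\mathcal O$ we have $\Phi_0=\frac12(\Phi_1+\Phi_{-1})$, that is,
\begin{equation}\label{lin}
\Phi_{\pm1}=\Phi_0\pm f .
\end{equation}

At almost every $\xi\in\mathcal O$, both $\Phi_{\pm1}$ are differentiable. There the derivative of $f$ in any direction $w\cdot e$ is $\frac12w\cdot(e(q^+)-e(q^-))=0$. Since $f$ is Lipschitz and $\mathcal O$ is convex,
$$f(\xi+w\cdot e)=f(\xi)\quad\mbox{whenever both arguments lie in }\mathcal O .$$
Choose a point $\xi_0$ near $0$ where $f$ is differentiable, and put $v':=v+\nabla f(\xi_0)$. Then $f$ is differentiable, with the same gradient, at each $\xi=\xi_0+w\cdot e$ in $\mathcal O$. Comparing directional derivatives in (\ref{lin}) gives $\partial\Phi_{\pm1}(\xi)=\partial\Phi_0(\xi)\pm\nabla f(\xi_0)$. So if $q$ maximizes $\xi-G$ on $\Sigma_0$, then $q\pm v'$ maximize it on $\Sigma_{\pm1}$. By (\ref{lin}), the segment $[q-v',q+v']$ is flat.

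It remains to see that $e(q)$ can be prescribed. For $\eta$ near $0$, let
$$\phi_{\xi_0}(\eta):=\min\{(G-\xi_0)(q):q\in\Sigma_0,\ e(q)=\eta\}.$$
These finite convex functions tend uniformly to $\phi_0$ as $\xi_0\to0$, and $\partial\phi_0(0)=D$. By (P4), if $\xi_0$ was chosen small enough, then for all small $\eta$ any $w\in\partial\phi_{\xi_0}(\eta)$ satisfies $\xi_0+w\cdot e\in\mathcal O$. A point $q$ attaining $\phi_{\xi_0}(\eta)$ maximizes $\xi_0+w\cdot e-G$ on $\Sigma_0$, as required. \hfill$\Box$

\bigskip

The last lemma excludes twisting. A dot denotes the increment of an affine map along the vector under discussion.

\bigskip\noindent
\textbf{Lemma 4} Assume (S). Let $M(q)\in\R^{d\times d}$ and $b(q)\in\R^d$ be affine in $q$, with $M$ invertible on the domain. Suppose that $G$ resolves $\Gamma:=M^{-1}b$, and that $e(q):=b(q)-M(q)\Gamma(p)$ maps $\Sigma$ onto $\R^d$. Then, along some vector $v$ not parallel to $\Sigma$, the matrix $B:=\dot M\,M(p)^{-1}$ has only real eigenvalues.

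\medskip\noindent
\textbf{Proof:} Since $e(q)=M(q)(\Gamma(q)-\Gamma(p))$, Lemma 2 applies. Take $v$ from it. If $[q^-,q^+]$ is flat with midpoint $q$, then $\Gamma$ is constant on it, and so
\begin{equation}\label{move}
e(q^\pm)=(I\pm B')e(q),\qquad B':=(M(q^+)-M(q))M(q)^{-1}.
\end{equation}
Here $B'\to B$ as $q^\pm\to p\pm v$.

Let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $B$, and suppose that one of them is not real. None equals $\pm1$, because $M(p\pm v)$ is invertible. Put
$$\lambda_j:=\tfrac12(|1+\zeta_j|+|1-\zeta_j|),\qquad\lambda:=\max_j\lambda_j>1,\qquad J:=\{j:\lambda_j=\lambda\}.$$
Let $\lambda'<\lambda$ be the largest of $1$ and the $\lambda_j$ with $j\notin J$. Fix $\epsilon>0$ with $10d\epsilon<\lambda-\lambda'$. Rescale a Jordan basis of $\mathbb C^d$ so that the matrix of $B$ is within $\epsilon$ of $\mathrm{diag}(\zeta_j)$ in the $\ell_1$ operator norm. Let $z(q)$ be the coordinates of $e(q)$ in this basis.

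For $\omega=(\omega_j)_{j\in J}$ with $|\omega_j|=1$ and for $\beta\ge0$, define
$$\Lambda_\omega:=\mathrm{Re}\sum_{j\in J}\omega_jz_j,\qquad N:=\sum_{j\notin J}|z_j|,\qquad m_t(\beta,\omega):=\max_{\Sigma_t}\,(\beta\Lambda_\omega-\beta N-G)\ge0 .$$
Let $W_t(\beta)$ be the mean of $m_t(\beta,\omega)$ over independent uniform phases $\omega_j$. The function being maximized is concave, so
\begin{equation}\label{conc}
W_0(\beta)\ge\tfrac12\big(W_1(\beta)+W_{-1}(\beta)\big).
\end{equation}
We shall find a $\beta$ for which this fails.

\medskip
\emph{Choice of $\beta$.} The basis vectors indexed by $J$ span a sum of generalized eigenspaces that is closed under conjugation. This span contains a nonzero real vector. Hence some $q\in\Sigma_0$ has $N(q)=0$ and $z(q)\neq0$, and $W_0(\beta)>0$ for large $\beta$. Since $W_0$ is continuous and $W_0(0)=0$, it has a largest zero $\beta^*$. By continuity, $m_0(\beta^*,\omega)=0$ for every $\omega$.

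Let $\beta_n\downarrow\beta^*$, let the phases $\omega^{(n)}$ be arbitrary, and let $q_n$ attain $m_0(\beta_n,\omega^{(n)})$. For any limit point $(q,\omega)$, the nonnegative convex function $G+\beta^*N-\beta^*\Lambda_\omega$ on $\Sigma_0$ vanishes at $p$ and at $q$. It therefore vanishes on $[p,q]$, and each of its convex summands is affine there. So $[p,q]$ is flat, whence $e(q)=0$, $G(q)=0$ and $q=p$. Thus $q_n\to p$.

The function $\beta_n(N-\Lambda_{\omega^{(n)}})$ is a convex function of $e$, with a Lipschitz constant bounded in $n$. By the sum rule there are bounded $w_n$ such that $q_n$ minimizes $G-w_n\cdot e$ on $\Sigma_0$. Every limit point of $w_n$ lies in $D$, so Lemma 2(ii) applies for large $n$.

In view of (\ref{move}), we can therefore fix $\beta>\beta^*$ with the following property. For every $\omega$, any $q$ attaining $m_0(\beta,\omega)$ is the midpoint of a flat segment with ends $q^\pm\in\Sigma_{\pm1}$, and
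\begin{equation}\label{err}
\sum_j|z_j(q^\pm)-(1\pm\zeta_j)z_j(q)|\le2\epsilon\|z(q)\|_1 .
\end{equation}
We drop $\beta$ from the notation. Note that $W_0>0$.

\medskip
\emph{Rotating the phases.} Take $\omega$ and $q$ as above, and put $H:=G(q)+\beta N(q)\ge0$. For any phases $\omega'$ we have $m_0(\omega')+H\ge\beta\,(\Lambda_{\omega'}(q))_+$. Average over $\omega'$, applying Jensen's inequality to all phases but the $j$th. This gives $W_0+H\ge\beta|z_j(q)|/\pi$ for each $j\in J$. Hence
\begin{equation}\label{size}
\beta\|z(q)\|_1\le\pi d\,(W_0+H)+H\le5d\,(W_0+H).
\end{equation}
Put $\omega^\pm_j:=\omega_j|1\pm\zeta_j|/(1\pm\zeta_j)$, and use $q^\pm$ as candidates in $m_{\pm1}(\omega^\pm)$. By flatness, (\ref{err}) and (\ref{size}),
\begin{align*}
\tfrac12\big(m_1(\omega^+)+m_{-1}(\omega^-)\big)
&\ge\lambda\beta\Lambda_\omega(q)-\lambda'\beta N(q)-G(q)-2\epsilon\beta\|z(q)\|_1\\
&\ge\lambda\,m_0(\omega)+(\lambda-\lambda')H-10d\epsilon\,(W_0+H)\\
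&\ge\lambda\,m_0(\omega)-10d\epsilon\,W_0 .
\end{align*}
If $\omega$ is uniform, so are $\omega^+$ and $\omega^-$. Averaging gives $\frac12(W_1+W_{-1})\ge(\lambda-10d\epsilon)W_0>W_0$, which contradicts (\ref{conc}). \hfill$\Box$

\bigskip

We shall combine Lemma 4 with the following observation.

\bigskip\noindent
\textbf{Lemma 5} If $K\ne0$ and $K'$ are real antisymmetric matrices, then $B=K(I+K')^{-1}$ has a non-real eigenvalue.

\medskip\noindent
\textbf{Proof:} A real eigenvalue $\zeta$ gives $Kx=\zeta(I+K')x$ for some real $x\neq0$. The inner product with $x$ shows that $\zeta=0$. So if all eigenvalues were real, $B$ would be nilpotent and nonzero, and some $z=(I+K')x\ne0$ would lie in both its range and its kernel. Then $x\in\ker K$, while $z$ lies in the range of $K$, which is orthogonal to $\ker K$. This gives $\|x\|^2=x\cdot z=0$, a contradiction. \hfill$\Box$

\subsection{Linear moment equations}

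Let $M(p)\in\R^{d\times d}$ and $b(p)\in\R^d$ be the means under $p$ of given functions $\hat M(Y)$ and $\hat b(Y)$. Assume that $M(p)$ is invertible for all $p\in\PP$.

\bigskip\noindent
\textbf{Theorem 1} Suppose that $p\mapsto(M(p),b(p))$ maps some slice bijectively onto an open subset of $\R^{d\times d}\times\R^d$. Then the least number of parameters of a regular single-sample loss for $\Gamma=M^{-1}b$ is exactly $d(d+1)/2$.

\medskip\noindent
\textbf{Proof:} Let $M_0$ be a value of $M$ on the slice. Restrict to the smaller slice on which $M=(I+K')M_0$ with $K'$ antisymmetric and $b$ free. Its dimension is $d+\binom d2=d(d+1)/2$.

We run the induction of Section \ref{flat}, with $b$ as the initial block and the entries of $K'$ above the diagonal as the further coordinates. The induction starts because $\Gamma$ is injective in $b$. Suppose that (S) occurs. Since $b$ is free on $\Sigma$, Lemma 4 applies. Along a vector not parallel to $\Sigma$ we have $\dot M=KM_0$ with $K\ne0$ antisymmetric. So $B=K(I+K')^{-1}$, which contradicts Lemma 5. The slice is therefore rigid, and Lemma 1 gives the lower bound.

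For the upper bound we use the classical extremal property of the polar factor \cite{FH}. Let
$$\Theta:=\{O\in\R^{d\times(d+1)}:OO^\top=I\},\qquad\ell(O,Y):=-\mathrm{tr}\big(O^\top[\hat M(Y)\ \ \hat b(Y)]\big).$$
The manifold $\Theta$ has dimension $d(d+1)/2$. The matrix $[M\ \ b]$ has rank $d$, so it equals $HO_*$ with $H$ symmetric positive definite and $O_*\in\Theta$. Then
$$L(O,p)-L(O_*,p)=\tfrac12\|H^{1/2}(O-O_*)\|_F^2 ,$$
so $O_*$ is the unique minimizer. Writing $O_*=[O_1\ \ o]$, we read off $O_1^{-1}o=M^{-1}b$. This loss satisfies (C1) and (C4). \hfill$\Box$

\subsection{Q-values}

\noindent
\textbf{Theorem 2} Every regular single-sample loss for the discounted optimal Q-values, or for the Q-values of a given deterministic policy, has at least $s^2a-\binom s2$ parameters. For the Q-values of a given deterministic policy, this number is attained.

\medskip\noindent
\textbf{Proof:} Fix $\mu$. Relabel the actions so that the given policy, if any, always plays action $1$. Consider the model with uniform transitions and with Bernoulli rewards whose mean $r^0$ is $2/3$ for action $1$ and $1/3$ otherwise. Let $\nu_r$ denote the Bernoulli law with mean $r$. To a nearby model $(P,r)$, assign the following conditional law of $(X',R)$ given $(x,u)$:
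\begin{equation}\label{embed}
P_u(x,\cdot)\otimes\nu_{r^0_u(x)}+\mathrm{Unif}\otimes\big(\nu_{r_u(x)}-\nu_{r^0_u(x)}\big).
\end{equation}
This is a probability law with the right marginals, and it is affine in $(P,r)$. Thus a small ball of models is a slice. Action $1$ is strictly optimal throughout it, so in both cases
$$(I-\gamma P_1)V=r_1,\qquad Q(\cdot,u)=r_u+\gamma P_uV .$$

Restrict to the models with $P_1=\one\rho^\top+K'$, where $\rho^\top\one=1$ and $K'$ is antisymmetric with $K'\one=0$. All rewards and all $P_u$ with $u\ge2$ remain free. This slice has dimension
$$sa+(a-1)s(s-1)+(s-1)+\binom{s-1}2=s^2a-\binom s2 .$$
The initial block consists of the rewards, in which $Q$ is injective. We release first the coordinates of $\rho,P_2,\dots,P_a$, and then those of $K'$. Since $Q$ is constant on a flat segment, the increments along any such segment satisfy
\begin{equation}\label{tangent}
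\dot r_u=-\gamma\dot P_uV\quad\mbox{for all }u .
\end{equation}

Suppose that (S) occurs while $K'$ is still frozen. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. We have $\dot P_1=\one\dot\rho^\top$, so (\ref{tangent}) shows that $e:=\Pi r_1$ is constant on flat segments. Also $e=(I-\gamma K')\Pi V$. Lemma 3 now provides one pair $(\dot P,\dot r)$ with $\dot P\ne0$ for which (\ref{tangent}) holds as $\Pi V$ ranges over an open subset of $\one^\perp$. Since $\dot P_u\one=0$, this forces $\dot P_u=0$ for all $u$, a contradiction.

Suppose that (S) occurs when a coordinate of $K'$ is released. Apply Lemma 4 to $V=M^{-1}r_1$, where $M=I-\gamma P_1$. Along a vector not parallel to $\Sigma$, we have $\dot M=-\gamma(\one\dot\rho^\top+K)$ with $K\ne0$. Both $M$ and $\dot M$ preserve the line $\R\one$. On the quotient, identified with $\one^\perp$, the matrix $B$ induces $-\gamma K(I-\gamma K')^{-1}$. By Lemma 5, $B$ has a non-real eigenvalue, again a contradiction. So the slice is rigid and Lemma 1 applies.

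To attain the bound for a given policy, let $\delta_x$ denote the $x$th unit vector. Use the loss from the proof of Theorem 1 with
$$\hat M=I\{U=1\}\,\delta_X(\delta_X-\gamma\delta_{X'})^\top,\qquad\hat b=I\{U=1\}\,R\,\delta_X .$$
This recovers $V$ with $s(s+1)/2$ parameters. Add the model-based loss for the other actions, which has $s^2(a-1)$ parameters. \hfill$\Box$

\bigskip\noindent
\textbf{Theorem 3} On a finite horizon $T$, every regular single-sample loss for the optimal Q-values has at least $(T-1)s^2a+sa$ parameters. Thus no such loss has fewer parameters than the model-based one.

\medskip\noindent
\textbf{Proof:} Use (\ref{embed}) at every stage. Let all rewards and $P^1,\dots,P^{T-1}$ vary in a small ball, on which action $1$ is strictly optimal. This slice has the stated dimension. The rewards form the initial block, in which the Q-values are injective. We release the coordinates of $P^1$, then those of $P^2$, and so on.

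Suppose that (S) occurs at a coordinate of $P^h$. The later transition matrices are frozen, so by (\ref{DPT}) the vector $e:=(r^{h+1},\dots,r^T)$ is constant on flat segments. Moreover, $V^{h+1}$ is an affine function of $e$ that maps onto $\R^s$. By Lemma 3, one pair $(\dot P^h,\dot r^h)$ with $\dot P^h\ne0$ satisfies $\dot r^h_u+\dot P^h_uV^{h+1}=0$ for all $u$ and for an open set of $V^{h+1}$. This is impossible. So the slice is rigid and Lemma 1 applies. \hfill$\Box$

\bigskip

We add three remarks on the hypotheses.
\begin{enumerate}
\item Conditions (C1)--(C3) correspond to the continuous, identifiable and convex classes used in the study of elicitation complexity \cite{FK21}. Condition (C2) covers smooth losses on $\R^k$ for which gradient and expectation commute and every critical point of the risk is a global minimizer.
\item The proofs of Theorems 2 and 3 use only laws on a fixed finite set. For these, (C4) holds for any loss on $\R^k$ built from finitely many arithmetic operations, maxima, exponentials and logarithms. This includes networks with ReLU or sigmoid units.
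\item These two proofs also keep $\mu$ fixed. Their lower bounds therefore persist when the sampling distribution is known and the loss is tailored to it.
\end{enumerate}

\subsection{Comments about approximate recovery}

The theorems concern exact recovery. One can trade bias for poor conditioning. For instance, on a finite horizon one may add up the squared temporal differences, giving each stage a far larger weight than the preceding one. The risk then becomes almost insensitive to errors at early stages. The next result shows that some such loss of sensitivity cannot be avoided.

\bigskip\noindent
\textbf{Corollary 1} Let $\Omega$ be a rigid slice for $\Gamma$, and let $\chi$ be nondecreasing with $\chi(t)>0$ for $t>0$. There is $\epsilon>0$ with the following property. Let $(\ell,\psi)$ have $k<\dim\Omega$ parameters, attain its minima, satisfy (C1), (C2) or (C3), and have $|\min_\theta L(\theta,\cdot)|\le1$ on $\Omega$. We do not require exact recovery. Then
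$$L(\theta,p)-\min_{\theta'}L(\theta',p)\ \ge\ \chi(\|\psi(\theta)-\Gamma(p)\|)-\epsilon$$
fails for some $\theta$ and some $p\in\Omega$.

\medskip\noindent
\textbf{Proof:} Otherwise take such losses with $\epsilon_n\to0$. By (P4), we may assume that their functions $G_n$ converge locally uniformly to a convex $G$. Apply the inequality at the two ends of a segment, with $\theta$ a minimizer at its midpoint. This gives
$$G_n(p_0)+G_n(p_1)-2G_n\big(\tfrac{p_0+p_1}2\big)\ge\chi\big(\tfrac12\|\Gamma(p_0)-\Gamma(p_1)\|\big)-\epsilon_n .$$
So $G$ resolves $\Gamma$, and some point is exposed by an affine function $l$. For large $n$, the minimizers of $G_n-l$ on a small closed ball around that point lie in its interior. An extreme point of this set of minimizers is not the midpoint of a nondegenerate flat segment of $G_n$. But the proof of Lemma 1 shows that under (C1), (C2) or (C3) every point is such a midpoint. \hfill$\Box$

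\subsection{Comparison with saddle point schemes}

The solution of $M\theta=b$ is also obtained from the saddle point of $w\cdot(M\theta-b)-\frac12\|w\|^2$. This objective needs one sample and $2d$ parameters, and it is the principle behind \cite{Antos,Dai}. There are thus three desirable features: one sample per loss evaluation, pure minimization, and $O(d)$ parameters. Saddle point schemes give up the second, model fitting gives up the third, and replay gives up the first. By Theorem 1, no regular loss has all three.

\section{Further examples}

\subsection{Linear features and instrumental variables}

The temporal difference fixed point with $d$ features has $Y=(\phi,R,\phi')$, $\hat M=\phi(\phi-\gamma\phi')^\top$ and $\hat b=R\phi$. Linear regression of $y$ on $x\in\R^d$ with instruments $z\in\R^d$ has $\hat M=zx^\top$ and $\hat b=yz$. In both cases, let $\PP$ consist of the finitely supported laws with $M$ invertible.

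The values of $(\hat M,\hat b)$ affinely span $\R^{d\times d}\times\R^d$. Choose observations whose values are the vertices of a simplex of full dimension. A small ball of their mixtures on which $M$ is invertible is a slice as required in Theorem 1. So both quantities need exactly $d(d+1)/2$ parameters.

\subsection{Moments about the mean}

Let $\PP$ consist of all laws on $[0,1]$, and write $m:=E_pY$. A quantity of the form $E_p[g(Y,m)]$ resembles a Bellman recursion with two stages. Together with $m$ it solves two moment equations, so two parameters suffice with replay, by Section \ref{replay}. With one sample, the $n$th central moment can be read off from the first $n$ moments \cite{LPS}. We show that this is optimal.

\bigskip\noindent
\textbf{Theorem 4} (a) For $n\ge2$, the least number of parameters of a regular single-sample loss for $E_p[(Y-m)^n]$ is $n$.

\noindent
(b) For every integer $j\ge1$, the quantity $E_p[(m-Y)_+^j]$ has no regular single-sample loss with finitely many parameters. The case $j=1$ is half the mean absolute deviation, and $j=2$ is the semivariance.

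\medskip\noindent
\textbf{Proof:} (a) Take the slice of laws with full support on $n+1$ given points. The moments $m=m_1,m_2,\dots,m_n$ are affine coordinates on it, and
$$\Gamma=(-1)^{n-1}(n-1)m^n+\sum_{i=2}^n\binom ni m_i(-m)^{n-i}.$$
Along a segment on which $m$ varies, this is a polynomial of degree exactly $n$, hence not constant. So if $G$ resolves $\Gamma$, then $m$ is constant on flat segments, and the induction starts with $m$ as the initial block.

If (S) occurs, apply Lemma 3 with $e=m$. It gives a nonzero signed measure $v'$ on the $n+1$ points such that $\int(y-m)^nv'(dy)=0$ for an interval of $m$. Then all moments of $v'$ of order at most $n$ vanish, so $v'=0$, a contradiction. The slice is rigid and Lemma 1 gives $k\ge n$. A least squares fit of the first $n$ moments attains the bound.

(b) Fix $n\ge1$. Take the $n$-dimensional slice of densities
$$\tfrac12\big(1+(n+3)y^{n+2}\big)+\varphi(y),$$
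where $\varphi$ is a small polynomial of degree at most $n$ with integral zero. Choose affine coordinates of which the first is $m$. We have
\begin{equation}\label{beta}
\int_0^m(m-y)^jy^i\,dy=\frac{i!\,j!}{(i+j+1)!}\,m^{i+j+1}.
\end{equation}
Along a segment on which $m$ varies, the fixed part of the density contributes to $\Gamma$ a polynomial of degree $n+j+3$. The part $\varphi$ contributes one of degree at most $n+j+2$. So $\Gamma$ is not constant on the segment. As in (a), $m$ is constant on flat segments and the induction starts.

If (S) occurs, Lemma 3 gives a nonzero polynomial $v'$ such that $\int_0^m(m-y)^jv'(y)\,dy=0$ for an interval of $m$. This contradicts (\ref{beta}). Thus there are rigid slices of every dimension. \hfill$\Box$

\section{Conclusions and future directions}

The replayed transition in a full gradient scheme cannot be removed by redesigning the loss, unless the number of parameters grows to the order of the size of the model. The same geometric argument determines the elicitation complexity of several classical statistics. The following questions remain.

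\begin{enumerate}
\item For discounted optimal control with $a\ge2$, our bounds differ by $\binom s2$. The loss that saves these parameters needs to know the optimal policy. We do not know whether any saving is possible without that knowledge.

\item The loss attaining $d(d+1)/2$ is not convex. If one insists on (C3), our lower bounds still hold and those of Theorems 3 and 4 are exact. We have not shown that those of Theorems 1 and 2 are.

\item Corollary 1 is obtained by compactness. An explicit trade-off between bias, conditioning and the number of parameters would be useful.
\end{enumerate}

\bigskip\noindent
\textbf{\large Appendix: Facts from convex analysis and tame geometry}

\medskip\noindent
In (P1)--(P4), theorem numbers refer to \cite{Rock}, and $G$ is a finite convex function on an open convex set.

\begin{itemize}
\item \textbf{(P1)} Suppose that $G$ has no exposed point. Let $Z$ be a compact convex subset of its domain with nonempty interior, and let $l$ be affine. Then the set of minimizers of $G-l$ on $Z$ is the convex hull of its extreme points, and these all lie on $\partial Z$.

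The first assertion is Corollary 18.5.1. For the second, an extreme point in the interior of $Z$ gives an extreme point of the epigraph of $G|_Z$. By Straszewicz's theorem (Theorem 18.6), this is a limit of exposed points of the epigraph. Above an interior point of $Z$ a supporting hyperplane is not vertical, so $G$ would have an exposed point.

\item \textbf{(P2)} Subdifferentials of finite convex functions obey the sum rule, also in the presence of a convex constraint, and the chain rule for affine maps (Theorems 23.8 and 23.9). In particular, a subgradient of the restriction of $G$ to an affine subspace extends to a subgradient of $G$.

\item \textbf{(P3)} Let $Z$ be a compact convex subset of the domain. The function $\Phi(\xi)=\max_{x\in Z}(\langle\xi,x\rangle-G(x))$ is convex, Lipschitz and almost everywhere differentiable, and $\partial\Phi(\xi)$ is the set of maximizers (Theorems 23.5 and 25.5).

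\item \textbf{(P4)} A uniformly bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence (Theorem 10.9). If finite convex functions $G_n$ converge pointwise to $G$ and $x_n\to x$ in the domain, then $\partial G_n(x_n)$ eventually lies in any given neighbourhood of $\partial G(x)$ (Theorem 24.5).

\item \textbf{(P5)} In an o-minimal expansion of the real field, a definable set-valued map with nonempty values has a definable selection. A definable map on a nonempty open set is continuous on some nonempty open subset \cite[Chapters 3 and 6]{vdD}.
\end{itemize}

\end{document}
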